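# Single-Run Optimization Without Uniform Stability: Convergence Proofs for the GI/G/1 Queue and Max-Plus Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stochastic approximation driven by infinitesimal perturbation analysis can tune the service parameters of a queue within one simulation run. The usual convergence proofs assume that the queue is stable at every parameter value the algorithm may try. We remove this assumption. Take a non-deterministic GI/G/1 queue whose service times have a scale parameter in a compact interval, and let the objective be the mean sojourn time plus a smooth convex cost. It suffices that this objective be finite at one point. With a fixed number of customers per iteration, the algorithm then approaches the set of minimizers in probability for all steps that decrease to zero and have infinite sum, and with probability one for steps $\gamma_0/n$. For steps $\gamma_0n^{-\beta}$, $0<\beta\le1$, and unless the left endpoint is optimal, it converges to that set with probability one if and only if the service times have a finite moment of order $2/\beta$. The first two results extend to max-plus networks with stationary ergodic input and a vector parameter in a box. There we need smooth, convex, non-decreasing weights with an integrable upper bound, and every point of finite cost must be strictly dominated by a stable point of finite cost. An example shows that this last condition cannot be dropped from the almost sure result.

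## I. Introduction

A steady-state simulation can be optimized while it runs. After every few customers, one estimates the gradient by infinitesimal perturbation analysis (IPA) and takes a stochastic approximation (SA) step [23]. L'Ecuyer, Giroux, and Glynn [17, Proposition 7] (see also [18]) justified this for the GI/G/1 queue. They proved convergence in probability with a fixed number of customers per iteration, provided that the IPA accumulator is never reset. Their proof needs a smooth service time density with an exponential moment, a bounded interarrival density, and *uniform stability*, that is, stability over the whole set $\Theta$ on which the iterates are projected.

The conclusion has been strengthened in several ways. Convergence with probability one was obtained by Fu [10] for regenerative updates, by Chong and Ramadge [8, 9] for general update times and for regenerative systems, and by Tang and Chen [24] for a fixed number of customers. Kushner and Vázquez-Abad [16] developed a general weak convergence theory, and Tang, L'Ecuyer, and Chen [25] proved central limit theorems. Che, Dong, and Tong [6] and Li, Liang, Chen, and Zhang [19] gave finite-time bounds under geometric contraction conditions. The latter obtain a mean square error of order $1/n$ for light-tailed queues.

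To our knowledge, the results for queues in this line of work all assume uniform stability; see [19, Assumption 8] and the discussion of Assumption 1 in [7]. They also rely on a regenerative or Markovian structure. Yet the stability region is unknown when the arrival rate is unknown, and for networks with blocking it is often found only by simulation. Ravner and Snitkovsky [22] raise the same difficulty for queueing games and suggest a heuristic. Andrieu, Tadić, and Vihola [1] use drift conditions to handle chains whose ergodicity deteriorates with the parameter. In our setting, there may be no steady state at all on most of $\Theta$.

In this paper, we show that the algorithm of [17] needs no modification to cope with this. For a non-deterministic GI/G/1 queue with a scale parameter and a smooth convex cost, it converges whenever the minimization problem has a finite value. The convergence is almost sure for steps $\gamma_0/n$. No density is needed, and no moment beyond the second. For steps $\gamma_0n^{-\beta}$, we find the exact moment condition for almost sure convergence. Nguyen et al. [21] study a related tradeoff for martingale difference noise, where sharpness is shown by a counterexample. Our condition is necessary for each individual queue, unless the left endpoint of $\Theta$ is optimal.

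Section II states these results. Section III contains the main theorem, which covers max-plus networks with convex monotone weights, several parameters, and stationary ergodic input, under an openness condition on the set where the objective is finite. The proofs are in two appendices. Appendix I gives a convergence criterion for a single sample path. Appendix II shows that the algorithm limits its own backlog, and then verifies the criterion.

We borrow the time rescaling of Kushner and Clark [15], the stationary construction of Loynes [20] in its max-plus form [3], and the description of a gradient flow by a variational inequality [5]. The use of sample-path convexity to validate IPA appears in [12]. What is added here is the backlog bound and the treatment of limit trajectories that may jump or enter the region of infinite cost.

## II. The GI/G/1 queue

### A. *The model*

Customer $i$ arrives $\nu_i$ time units after customer $i-1$ and has service time $\theta Z_i$, where $\theta\in\Theta=[\ell,u]$ and $0<\ell<u$. Let $w(\theta)$ be the steady-state mean sojourn time, with $w(\theta)=\infty$ if there is no steady state. We wish to minimize

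$$\alpha(\theta)=w(\theta)+C(\theta)\tag{1}$$

over $\Theta$. The set of minimizers is denoted $\Theta^*$. Under the next assumption, it is nonempty, and it is a single point if $C$ is strictly convex.

**Assumption 1.**

(i) *$\{Z_i\}$ and $\{\nu_i\}$ are independent i.i.d. sequences of non-negative variables with finite positive means, and they are not both constant.*

(ii) *$C$ is convex and continuously differentiable in a neighborhood of $\Theta$.*

(iii) *$\alpha$ is finite at some point of $\Theta$.* ∎

Recall two facts on random walks [2, 13]. If the increments have non-negative mean and are not identically zero, the supremum is infinite. If they have negative mean, the supremum has finite expectation exactly when their positive part has a finite second moment. So (iii) says that $\ell E[Z_1]<E[\nu_1]$ and $E[Z_1^2]<\infty$. It does not restrict $u$.

### B. *The algorithm*

Iteration $n$ simulates $t_n\ge1$ customers at parameter value $\theta_n$. Put $T_n=t_1+\cdots+t_n$ and $I_n=\{T_{n-1}+1,\dots,T_n\}$, and write $\vartheta_i=\theta_n$ for $i\in I_n$. The sojourn times $W_i$ and the IPA accumulator $D_i$ obey

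$$W_i=(W_{i-1}-\nu_i)^++\vartheta_iZ_i,\qquad D_i=D_{i-1}\,I(W_{i-1}>\nu_i)+Z_i,\tag{2}$$

where $I(\cdot)$ is the indicator function. Neither is reset between iterations. We take $D_0=0$, while $W_0\ge0$ and $\theta_1\in\Theta$ are arbitrary random variables. With $\pi_\Theta$ the projection on $\Theta$, the update is

$$\theta_{n+1}=\pi_\Theta(\theta_n-\gamma_nY_n),\qquad Y_n=\nabla C(\theta_n)+\frac1{t_n}\sum_{i\in I_n}D_i.\tag{3}$$

We call $\{(\gamma_n,t_n)\}$ the *schedule*. It is deterministic unless we say otherwise.

**Assumption 2.** *The steps satisfy $\gamma_n>0$, $\gamma_n\to0$, and $\sum_n\gamma_n=\infty$. The ratio $\gamma_n/t_n$ is non-increasing.* ∎

For almost sure convergence we will also use the condition

$$\sup_n\ \gamma_nT_n/t_n<\infty.\tag{4}$$

Both hold if $\gamma_n=\gamma_0/n$ and $t_n$ is constant, or merely non-decreasing.

### C. *Convergence when part of $\Theta$ is unstable*

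**Proposition 1.** *Let Assumptions 1 and 2 hold. Then $\operatorname{dist}(\theta_n,\Theta^*)\to0$ in probability. If (4) also holds, the convergence takes place with probability one.* ∎

The intuition is as follows. Since $D_i\ge0$, the parameter can rise only at a speed of order $\gamma_n$, but it can fall much faster. In overload, the accumulator grows with the busy period and forces the parameter down. The algorithm may overshoot, but it does so toward values at which the queue drains.

### D. *Slowly decreasing steps*

The same mechanism limits almost sure convergence. A service requirement of size $x$ adds $x$ to the accumulator for a number of customers of order $x$. It therefore displaces the parameter by an amount of order $\gamma_nx^2$.

**Proposition 2.** *Let Assumption 1 hold, and take $t_n=t$ and $\gamma_n=\gamma_0n^{-\beta}$, where $\gamma_0>0$ and $0<\beta\le1$.*

(a) *If $E[Z_1^{2/\beta}]<\infty$, then $\operatorname{dist}(\theta_n,\Theta^*)\to0$ with probability one.*

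(b) *If $E[Z_1^{2/\beta}]=\infty$, then with probability one, $\theta_n=\ell$ for infinitely many $n$.* ∎

In case (b), if $\ell\notin\Theta^*$, the algorithm converges in probability and fails to converge on almost every run.

## III. Networks with dependent input

### A. *A max-plus model*

Now let $\Theta=\prod_{k=1}^d[\ell_k,u_k]$, and let $O$ be a bounded open box containing $\Theta$. Inequalities between vectors, strict or not, are meant in every coordinate. The input is a stationary ergodic sequence $\{\xi_i,\ i\in\mathbb Z\}$.

Consider a directed graph on the nodes $0,1,\dots,N$. It contains every arc $(0,q)$ with $q\ge1$, and no arc enters $0$. For customer $i$, the arc $(p,q)$ has a real weight $f_i(p,q;\theta)=f(p,q;\theta,\xi_i)$. The state evolves by $X_i(0)=0$ and

$$X_i(q)=\max_p\,\{X_{i-1}(p)+f_i(p,q;\vartheta_i)\}\quad(q\ge1),\qquad W_i=\max_{q\ge1}X_i(q),\tag{5}$$

from an arbitrary non-negative initial state. The first maximum is over the arcs entering $q$. The accumulators start at zero and satisfy $D_i(0)=0$ and

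$$D_i(q)=D_{i-1}(p)+\nabla f_i(p,q;\vartheta_i),\tag{6}$$

where $p$ attains the first maximum in (5). We set $D_i=D_i(q)$ for a node $q$ that attains the second. Ties may be broken by any measurable rule. The algorithm is still (3).

For example, $N$ queues in tandem, with service time $\theta_kZ_{i,k}$ at station $k$, correspond to

$$f_i(p,q;\theta)=\sum_{k=\max(p,1)}^{q}\theta_kZ_{i,k}-\nu_i\,I(p\ge1),\qquad p\le q.\tag{7}$$

In this example we take $O\subset(0,\infty)^N$. The case $N=1$ is (2). Fork-join networks and lines with finite buffers have representations of the same kind [3].

A *path over $(a,b]$* is a sequence of nodes $p_a,\dots,p_b$ joined by arcs. Its weight at $y\in O$ is $\sum_{a<j\le b}f_j(p_{j-1},p_j;y)$. We use two maxima of such weights.

- $S_{a,b}(y)$ is the largest weight of a path over $(a,b]$ with $p_a\ge1$. It is $-\infty$ if there is no such path, and $S_{b,b}=0$.
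- $\bar W_b(y)$ is the supremum, over all $a<b$, of the weights of the paths over $(a,b]$ with $p_a=0$.

Thus $\bar W_b(y)$ is the stationary sojourn time. We define $w(y)=E[\bar W_0(y)]$, which may be infinite, and $\alpha$ by (1).

Under condition (i) below, Kingman's subadditive ergodic theorem [14] gives, almost surely,

$$\lim_{j\to\infty}\frac{S_{0,j}(y)}j=\lim_{j\to\infty}\frac{S_{-j,0}(y)}j=\inf_{j\ge1}\frac{E[S_{0,j}(y)]}j=:\chi(y).\tag{8}$$

We call $y$ *stable* if $\chi(y)<0$.

### B. *The main theorem*

**Assumption 3.**

(i) *Each weight is convex, continuously differentiable, and non-decreasing in $\theta\in O$. The arcs leaving node $0$ have non-negative weights. The variable $A_i=\sup_{\theta\in O}\max_{(p,q)}f_i(p,q;\theta)$ has finite mean.*

(ii) *$C$ is convex and continuously differentiable on $O$.*

(iii) *$w(\ell)<\infty$. For each $\theta\in\Theta$ with $w(\theta)<\infty$, there is a stable $y\in O$ with $y>\theta$ and $w(y)<\infty$.* ∎

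**Theorem 1.** *Consider the algorithm (3), (5), (6) under Assumption 3.*

(a) *Under Assumption 2, $\operatorname{dist}(\theta_n,\Theta^*)\to0$ in probability.*

(b) *Under Assumption 2 and (4), $\operatorname{dist}(\theta_n,\Theta^*)\to0$ with probability one. Here the schedule may be random, provided that it meets these conditions almost surely.*

(c) *If $w(u)<\infty$, then (a) remains true when $\gamma_n/t_n$ has bounded variation instead of being non-increasing.* ∎

The network need not ever empty, the input need not be mixing, and $w$ need not be differentiable. Part (c) covers the non-monotone steps allowed in [17], so the theorem contains Proposition 7 of that paper.

### C. *The role of condition (iii)*

For the usual models with independent input, Assumption 3 (iii) reduces to stability at $\ell$ and finite second moments.

**Proposition 3.**

(a) *Let Assumption 3 (i) hold, with i.i.d. input and $E[A_0^2]<\infty$. If $\ell$ is stable and $w=\infty$ at every unstable point of $\Theta$, then Assumption 3 (iii) holds.*

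(b) *Consider the tandem model (7) with i.i.d. input. Suppose that each station $k$ satisfies Assumption 1 (i), $E[Z_{0,k}^2]<\infty$, and $\ell_kE[Z_{0,k}]<E[\nu_0]$. Then Assumption 3 (i) and (iii) hold.* ∎

With dependent input, $w$ can jump to infinity inside the stability region. The second sentence of condition (iii) excludes this, and it cannot simply be deleted.

**Proposition 4.** *There is a single-server queue (2) with stationary ergodic input that has the following properties. Assumption 3 (i) and (ii) hold, every point of $O$ is stable, $w(\ell)<\infty$, and $\ell\notin\Theta^*$. Yet for $t_n=1$ and $\gamma_n=1/n$, with positive probability, $\theta_n=\ell$ infinitely often.* ∎

## IV. Conclusion

For the models considered here, the projection set need not lie inside the stability region. For the GI/G/1 queue under Assumption 1 (i) and (ii), with steps $\gamma_0/n$, almost sure convergence requires only that the problem have a finite value.

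Our argument uses the monotonicity of the weights and the product form of $\Theta$. A constraint that couples the stations, such as a fixed total capacity, would let a correction at one station overload another, and we do not treat that case. We also give no convergence rates, and the moment threshold is proved only for the single queue.

## Appendix I. A sample-path convergence criterion

In this appendix, Assumption 3 is in force. Of the schedule we use only that $\gamma_n>0$, $\gamma_n\to0$, and $\sum\gamma_n=\infty$.

Let $\mathbf 1=(1,\dots,1)$ and $\Delta=\max_k(u_k-\ell_k)$. Let $M\ge1$ bound the absolute values of the partial derivatives of $C$ on $\Theta$. Put $g_i=\gamma_n/t_n$ for $i\in I_n$, and $z(a,b)=\sum_{a<i\le b}g_i$. The projection acts on each coordinate separately and $D_i\ge0$, so

$$\theta_{n+1}\le\theta_n+M\gamma_n\mathbf 1,\tag{9}$$

$$\sum_{i\in I_n}g_iD_{i,k}\le\theta_{n,k}-\theta_{n+1,k}+M\gamma_n\qquad\text{whenever }\theta_{n+1,k}>\ell_k.\tag{10}$$

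For $a\le j\le b$, the definitions give

$$S_{a,b}(y)\le S_{a,j}(y)+S_{j,b}(y),\qquad S_{a,b}(y)\le\bar W_b(y),\qquad W_b\le W_{b-1}+A_b.\tag{11}$$

For the middle inequality, extend the path backward by the arc $(0,p_a)$. For each stable $y$, fix $c(y)\in(0,-\chi(y))$ and set

$$R_b(y)=\sup_{a\le b}\,\{S_{a,b}(y)+c(y)(b-a)\}.\tag{12}$$

This sequence is stationary, and it is almost surely finite by (8).

Let $\bar W_b^L(y)$ be defined like $\bar W_b(y)$, but using only paths with at most $L$ arcs. Its mean is finite and convex on $O$, hence continuous, and it increases to $w(y)$ as $L\to\infty$. So $w$ is convex, non-decreasing, and lower semicontinuous. In particular, $\Theta^*$ is nonempty.

Call $y\in O$ *admissible* if it is stable, has rational coordinates, and satisfies $w(y)<\infty$. By Assumption 3 (iii), each $\theta\in\Theta$ with $w(\theta)<\infty$ is a limit of admissible points $y>\theta$. Moreover, $w$ is finite near such a $\theta$, and therefore continuous at $\theta$.

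Tracing back the maximizers in (5) gives the *critical path* of customer $b$. It starts either at node $0$ or in the initial state, and its accumulated value at stage $j$ is $X_j(p_j)\ge0$. Let $G_{bj}\ge0$ be the gradient at $\vartheta_j$ of its arc for customer $j$. Then $D_b=\sum_jG_{bj}$.

**Proposition 5.** *Let $0\le a<b$, let $y\in O$ with $y\ge\ell$, and let $J\subseteq\{1,\dots,d\}$. If $\vartheta_{j,k}\le y_k$ for all $a<j\le b$ and $k\notin J$, then*

$$W_b\le\max\{W_a+S_{a,b}(y),\ \bar W_b(y)\}+\Delta\sum_{k\in J}D_{b,k}.\tag{13}$$

PROOF. On the critical path of $b$, replace $\vartheta_j$ by $y$ for all $j>a$. By convexity, arc $j$ loses at most $G_{bj}\cdot(\vartheta_j-y)\le\Delta\sum_{k\in J}G_{bj,k}$. The new value is at most $W_a+S_{a,b}(y)$ if the path visits a nonzero node at stage $a$. Otherwise, it is at most $\bar W_b(y)$. ∎

Let $\mathcal F$ be the countable family of the following sequences, where $K$ and $L$ are positive integers and $y\in O$ is rational:

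$$(A_i-K)^+;\qquad \bar W_i^L(y);\qquad \bar W_i(y)\ \text{ if }w(y)<\infty;\qquad I(R_i(y)>K)\ \text{ if }y\text{ is stable}.$$

Each is non-negative, integrable, stationary, and ergodic. None depends on the algorithm.

Put $\Gamma_n=\gamma_1+\cdots+\gamma_{n-1}$, and take a sequence of iterations $n_m\to\infty$. For a given $m$, the *time* of customer $i$ is $z(0,i-1)-\Gamma_{n_m}$. Let $a_m(r)$ be the last customer whose time is less than $r$. Write $\sum_{[r,s)}$ for the sum over $a_m(r)<i\le a_m(s)$. We will use two conditions, each required for all rational $r<s$.

P1. For each $F\in\mathcal F$, $\ \sum_{[r,s)}g_iF_i\to(s-r)E[F_0]$ as $m\to\infty$.

P2. $W_{a_m(r)}/(a_m(s)-a_m(r))\to0$ as $m\to\infty$.

Since $F\ge0$, P1 extends to real endpoints and to endpoints that converge with $m$. Since $g_i\to0$, the denominator in P2 tends to infinity.

**Theorem 2.** *On any sample path for which P1 and P2 hold, $\operatorname{dist}(\theta_{n_m},\Theta^*)\to0$.*

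PROOF. It is enough to show that any subsequence has a further subsequence along which $\theta_{n_m}$ tends to a point of $\Theta^*$.

*Step 1: a limit trajectory.* Let $x_m(r)=\theta_n$ when $\Gamma_n\le\Gamma_{n_m}+r<\Gamma_{n+1}$. Then $\vartheta_i$ is the value of $x_m$ at the time of $i$. By (9), $\theta_n-M\Gamma_n\mathbf 1$ is non-increasing. Helly's selection theorem therefore gives a subsequence along which $x_m(r)\to x(r)$ for every real $r$, with $x(r)-Mr\mathbf 1$ non-increasing. So $x$ has left limits and at most countably many discontinuities. Also, uniformly in $\rho\in[r,s]$,

$$x(s)-M(s-r)\mathbf 1-o(1)\le x_m(\rho)\le x(r)+M(s-r)\mathbf 1+o(1).\tag{14}$$

Hence the convergence is uniform on compact intervals where $x$ is continuous.

*Step 2: loss of memory.* Let $y$ be admissible, let $r<s$ be rational, and put $a=a_m(r)$. We claim that for large $m$ and all $b\ge a_m(s)$,

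$$W_a+S_{a,b}(y)\le\bar W_b(y).\tag{15}$$

We also claim that if $\vartheta_j\le y$ for $a<j\le b$, then the critical path of $b$ starts at node $0$ and involves only customers $j>a$.

Choose a rational $r'\in(r,s)$ and an integer $K$ with $P[R_0(y)>K]<1$. By P1, for large $m$ there is a customer $e\in(a_m(r'),a_m(s)]$ with $R_e(y)\le K$. By (12) and P2, for large $m$,

$$W_a+S_{a,e}(y)\le W_a+K-c(y)(a_m(r')-a)<0.$$

Now (15) follows from (11). For the second claim, suppose that the critical path visits a nonzero node at stage $a$. Its value at stage $e$ is then at most $W_a+S_{a,e}(y)<0$, which is impossible.

*Step 3: a lower bound.* For all $r<s$,

$$\liminf_m\sum_{[r,s)}g_iW_i\ge\int_r^sw(x(\rho))\,d\rho.\tag{16}$$

To see this, divide $[r,s)$ into cells of small length $h$. For the cell $[\rho,\rho+h)$, choose a rational $y\in O$ between $x(\rho+h)-3Mh\mathbf 1$ and $x(\rho+h)-2Mh\mathbf 1$. By (14), $x_m\ge y$ on $[\rho-h/2,\rho+h]$ for large $m$. So for fixed $L$ and large $m$, every customer of the cell has $W_i\ge\bar W_i^L(y)$.

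Apply P1 and let $L\to\infty$. The cell then contributes at least $h\,w(y)$ to the left side of (16). As $h\to0$, the step function formed by these points $y$ tends to $x$ at each continuity point. Lower semicontinuity and Fatou's lemma give (16).

*Step 4: the limit visits points of finite cost.* Let $r_0$ be a continuity point of $x$. Take an admissible $y>\ell$, and let $J=\{k:x_k(r_0)>\ell_k\}$. By (14), there are rationals $r_1<r_2<r_0<r_3<r_4$ such that, for large $m$ and throughout $[r_1,r_4]$,

$$x_{m,k}>\ell_k\ \text{ for }k\in J,\qquad x_{m,k}\le y_k\ \text{ for }k\notin J.$$

Summing (10) gives $\sum_{[r_2,r_3)}g_iD_{i,k}\le\Delta+M(r_4-r_1)$ for $k\in J$. By (13) and (15) with $a=a_m(r_1)$, the customers with times in $[r_2,r_3)$ satisfy

$$W_i\le\bar W_i(y)+\Delta\sum_{k\in J}D_{i,k}.$$

By P1, $\sum_{[r_2,r_3)}g_iW_i$ is therefore bounded in $m$. By (16), $w(x(\rho))<\infty$ for almost every $\rho\in[r_2,r_3]$. It follows that the set

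$$\mathcal T=\{r:\ w(x(r-))<\infty\}$$

is unbounded below.

*Step 5: no jumps near $\mathcal T$.* Let $r_0\in\mathcal T$. Choose an admissible $y$ and $\delta>0$ with $x(r_0-)+3\delta\mathbf 1\le y$. Choose rationals $r_1<r_0<r_2$ with $x(r_1)\le x(r_0-)+\delta\mathbf 1$ and $M(r_2-r_1)<\delta$. By (14), $x_m\le y-\delta\mathbf 1$ on $[r_1,r_2]$ for large $m$. Put $U=(r_1,r_2)$. Then $U\subset\mathcal T$.

Fix a compact interval $U'\subset U$, and consider the customers $i$ whose times lie in $U'$. By Step 2, for large $m$ their critical paths start at node $0$ and involve only times from $r_1$ on. Evaluating such a path at $y$ and using convexity, we get

$$\bar W_i(y)\ge W_i+\sum_jG_{ij}\cdot(y-\vartheta_j)\ge\delta\|D_i\|_1.\tag{17}$$

We also have $\|\theta_{n+1}-\theta_n\|_1\le\sum_{i\in I_n}g_i(dM+\|D_i\|_1)$. So P1 shows that $x$ is Lipschitz on $U$, with constant $dM+w(y)/\delta$.

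For $i\in I_n$, write $\vartheta_i^+=\theta_{n+1}$. Let $\epsilon_m$ be the maximum of $\|\vartheta_j-\vartheta_i^+\|_\infty$ over the customers $i$ with times in $U'$ and the customers $j$ on the critical path of $i$. Apply Step 2 to the consecutive points of a finite rational grid in $U$ with mesh at most $h$. For large $m$, the times of $i$ and $j$ then differ by at most $2h$. Since $h$ is arbitrary and $x_m\to x$ locally uniformly on $U$, we obtain $\epsilon_m\to0$.

*Step 6: a variational inequality.* Let $v\in\Theta$ with $w(v)<\infty$, and let $r<s$ be interior to $U'$. We show that

$$\tfrac12\|x(s)-v\|^2-\tfrac12\|x(r)-v\|^2\le\int_r^s[\alpha(v)-\alpha(x(\rho))]\,d\rho.\tag{18}$$

Evaluating the critical path at $v$, as in (17), gives

$$D_i\cdot(v-\vartheta_i^+)\le\bar W_i(v)-W_i+\epsilon_m\|D_i\|_1.$$

Convexity of $C$ gives $\nabla C(\vartheta_i)\cdot(v-\vartheta_i^+)\le C(v)-C(\vartheta_i)+dM\epsilon_m$. The projection satisfies $(\theta_n-\gamma_nY_n-\theta_{n+1})\cdot(v-\theta_{n+1})\le0$. Hence

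$$\begin{aligned}\tfrac12\|\theta_{n+1}-v\|^2-\tfrac12\|\theta_n-v\|^2&\le\gamma_nY_n\cdot(v-\theta_{n+1})\\&\le\sum_{i\in I_n}g_i\big[C(v)+\bar W_i(v)-C(\vartheta_i)-W_i+\epsilon_m(dM+\|D_i\|_1)\big].\end{aligned}$$

Sum over the iterations that lead from $x_m(r)$ to $x_m(s)$, and let $m\to\infty$. The terms in $C$ converge to their integrals. The term in $\epsilon_m$ vanishes by (17) and P1. The term in $W_i$ is controlled by (16). Finally, bound $\bar W_i(v)$ by $\bar W_i(v')$ for an admissible $v'>v$, apply P1, and let $v'\to v$. This proves (18).

*Step 7: identification of the limit.* By Step 5, $\mathcal T$ is open, and both $x$ and $\alpha\circ x$ are continuous on it. By adding over adjacent intervals, (18) holds whenever $[r,s]\subset\mathcal T$.

The function $\alpha\circ x$ is non-increasing on each component of $\mathcal T$. Otherwise, we could find $[r,s]\subset\mathcal T$ with $\alpha(x(\rho))>\alpha(x(r))$ for all $\rho\in(r,s]$. Then (18) would fail for $v=x(r)$.

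If a component had a finite right endpoint $s$, this monotonicity and lower semicontinuity would give $\alpha(x(s-))<\infty$. That would put $s$ in $\mathcal T$, a contradiction. By Step 4, $\mathcal T=\mathbb R$.

Now take $v\in\Theta^*$. For each $r<0$, monotonicity and (18) give

$$|r|\,[\alpha(x(0))-\alpha(v)]\le\tfrac12\|u-\ell\|^2.$$

Letting $r\to-\infty$ shows that $x(0)\in\Theta^*$. Since $\theta_{n_m}=x_m(0)\to x(0)$, the proof is complete. ∎

## Appendix II. The backlog bound and the remaining proofs

The main task is to verify P2 when the algorithm may visit unstable values. We do this first, and then prove Theorem 1 and Propositions 1 to 4. We begin with two forms of summation by parts.

**Proposition 6.** *Let $g_i$ be positive and non-increasing, let $h_i$ be real, and let $a<b$.*

(a) *If $\sum_{j<i\le b}g_ih_i\le\epsilon$ for all $a\le j<b$, then $\sum_{a<i\le b}h_i\le\epsilon/g_b$.*

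(b) *If $|\sum_{a<i\le j}h_i|\le\epsilon(j-a)+B$ for all $a<j\le b$, then $|\sum_{a<i\le b}g_ih_i|\le\epsilon z(a,b)+Bg_{a+1}$.*

PROOF. For (a), write $1/g_i=\sum_{a\le j<i}e_j$ for $a<i\le b$. The $e_j$ are non-negative and have total $1/g_b$. For (b), write $g_i=\sum_{i\le j\le b}e_j$. These $e_j$ are non-negative and have total $g_{a+1}$. In each case, exchange the order of summation. ∎

Fix an admissible $y>\ell$, and put $c=c(y)$. Choose an integer $K_1$, and then an integer $K_2$, so large that

$$\varphi_i=(A_i-K_1)^++(K_1+c)\big[I(R_i(y)>K_2)+\bar W_i(y)/K_2\big]\tag{19}$$

has mean less than $c/2$. Define

$$Q_b=\sup_{a\le b}\sum_{a<i\le b}(\varphi_i-c/2).$$

This sequence is stationary and almost surely finite. It depends only on the input.

**Proposition 7.** *Let Assumption 3 hold, and let the schedule, possibly random, satisfy Assumption 2. Then, with probability one,*

$$\limsup_{b\to\infty}\ g_b(W_b-Q_b)\le0.$$

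PROOF. Fix $\eta\in(0,1]$ with $\ell+2M\eta\mathbf 1\le y$, and fix $\epsilon\in(0,c/2)$. A level $H$ and an iteration $n_0$ will be chosen below, with $\bar\gamma=\sup_{n\ge n_0}\gamma_n\le\eta$. Put $a_0=T_{n_0-1}$.

Group the iterations from $n_0$ on into consecutive *rounds*, each with total step size in $[\eta,2\eta]$. Say that coordinate $k$ is *low* at iteration $n$ if $\theta_{n',k}=\ell_k$ for some $n'\le n$ in the same round. By (9), a low coordinate satisfies $\theta_{n,k}\le y_k$.

Let $J_n$ be the set of coordinates that are not low. This set can only shrink during a round. So a round splits into at most $d+1$ *stretches*, on each of which $J_n$ is constant. Call the last iteration of a stretch *terminal*. For $i\in I_n$, put $\hat D_i=\sum_{k\in J_n}D_{i,k}$.

If $n$ is not terminal and $k\in J_n$, then $\theta_{n+1,k}>\ell_k$, and (10) applies. These inequalities telescope along each stretch. Hence the sum of $g_i\hat D_i$ over the non-terminal iterations of a round is at most

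$$B=d(d+1)(\Delta+2M\eta).$$

Call customer $i$ *exceptional* if it belongs to a terminal iteration or if $\hat D_i>H$. Put $K_3=K_2+\Delta H$ and

$$\psi_i=(K_1+c)\,I(i\text{ is exceptional})+K_3\,I(i\text{ is the last customer of a stretch}).$$

The sum of $g_i\psi_i$ over a round is at most

$$(K_1+c)B/H+(K_1+c+K_3)(d+1)\bar\gamma.$$

Choose $H$, and then $n_0$, so that this is at most $\epsilon\eta/2$. An interval $(a,b]$ with $a\ge a_0$ meets at most $z(a,b)/\eta+2$ rounds. Therefore $\sum_{a<i\le b}g_i(\psi_i-\epsilon)\le\epsilon$, and Proposition 6 (a) gives

$$\sum_{a<i\le b}\psi_i\le\epsilon(b-a)+\epsilon/g_b\qquad(a_0\le a\le b).\tag{20}$$

Next, we compare the network with a single queue. Let $\sigma_i=\varphi_i+\psi_i-c$, and define

$$V_{a_0}=W_{a_0},\qquad V_i=(V_{i-1}+\sigma_i)^+.$$

Call $i$ *regular* if it is not exceptional, $R_i(y)\le K_2$, and $\bar W_i(y)\le K_2$. The definitions give three bounds.

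- Every customer has $\sigma_i\ge-c$.
- A customer that is not regular has $\sigma_i\ge A_i$.
- The last customer of a stretch is not regular, and has $\sigma_i\ge A_i+K_3$.

We prove by induction that $W_b\le V_b+K_3$ for all $b\ge a_0$, and that $W_b\le V_b$ if $b=a_0$ or $b$ ends a stretch. Given $b>a_0$, let $a$ be the customer just before the stretch containing $b$, so that $W_a\le V_a$. If $b$ is regular, (12) and (13) give

$$W_b\le\max\{V_a-c(b-a)+K_2,\ K_2\}+\Delta H\le V_b+K_3.$$

If $b$ is not regular, (11) gives $W_b\le V_{b-1}+K_3+A_b$. This is at most $V_b+K_3$, and it is at most $V_b$ when $b$ ends a stretch. The induction is complete.

By (20) and the inequality $\epsilon<c/2$,

$$V_b\le W_{a_0}+\max_{a_0\le a\le b}\sum_{a<i\le b}\sigma_i\le W_{a_0}+Q_b+\epsilon/g_b.$$

Thus $\limsup g_b(W_b-Q_b)\le\epsilon$. Since $Q_b$ does not depend on $\epsilon$, the result follows. ∎

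**Proposition 8.** *Let the hypotheses of Proposition 7 hold. Suppose that, with probability one, for each $F\in\mathcal F$ and $\epsilon>0$,*

$$\Big|\sum_{a<i\le b}g_i(F_i-E[F_0])\Big|\le\epsilon\,(1+z(a,b))\quad\text{for all large }a\text{ and all }b>a.\tag{21}$$

*Then $\operatorname{dist}(\theta_n,\Theta^*)\to0$ with probability one.*

PROOF. Take $n_m=m$. Condition P1 is immediate from (21).

The sequence $\varphi$ is a linear combination of members of $\mathcal F$, so it satisfies (21) as well. For $0<\epsilon<c/2-E[\varphi_0]$, there is thus an $a_1$ such that $\sum_{a<i\le b}g_i(\varphi_i-c/2)\le\epsilon$ whenever $b>a\ge a_1$. Proposition 6 (a) gives $Q_b\le Q_{a_1}+\epsilon/g_b$. Hence $g_bQ_b\to0$, and Proposition 7 gives $g_bW_b\to0$.

Since $g_i$ is non-increasing,

$$g_{a_m(r)}\,(a_m(s)-a_m(r))\ge z(a_m(r),a_m(s))\to s-r.\tag{22}$$

So P2 holds, and Theorem 2 applies. ∎

PROOF of Theorem 1. We start with (b). Condition (4) says that $\sup_i ig_i<\infty$. By the ergodic theorem, for each $F\in\mathcal F$ and $\epsilon>0$, and for all large $a$ and all $j>a$,

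$$\Big|\sum_{a<i\le j}(F_i-E[F_0])\Big|\le\epsilon(j-a)+2\epsilon a.$$

Proposition 6 (b) now gives (21), and Proposition 8 applies.

For (a) and (c), it suffices to show that the limits in P1 and P2 hold in probability along any deterministic sequence $n_m\to\infty$. Indeed, there are only countably many limits. They then hold simultaneously with probability one along a subsequence, to which Theorem 2 applies.

In both cases, $g_i$ tends to zero and has bounded variation. Let $\tilde F_i=(F_i+\cdots+F_{i+L-1})/L$. Then $F_i-\tilde F_i=U_i-U_{i+1}$, where $U_i=\sum_{l=0}^{L-2}(1-(l+1)/L)F_{i+l}$. Summation by parts gives

$$E\Big|\sum_{a<i\le b}g_i(F_i-E[F_0])\Big|\le z(a,b)\,E\big|\tilde F_0-E[F_0]\big|+LE[F_0]\Big(g_{a+1}+g_b+\sum_{i>a}|g_{i+1}-g_i|\Big).$$

Take $a=a_m(r)$ and $b=a_m(s)$. Let $m\to\infty$ and then $L\to\infty$. The mean ergodic theorem yields P1 in probability.

In case (a), $g_bQ_b\to0$ in probability because $Q_b$ is stationary. So P2 follows from Proposition 7 and (22). In case (c), (11) and (13) with $y=u$ and $J=\emptyset$ give $W_b\le W_0+\bar W_b(u)$. The sequence $W_b$ is then tight, which again gives P2. ∎

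PROOF of Proposition 3. For (a), it is enough to show that a stable point $y$ remains stable when slightly increased, and that $w$ is finite at every stable point.

By (8), there is an $L$ with $E[S_{0,L}(y)]<0$. By monotone convergence, this inequality persists for $y'>y$ close to $y$, so $y'$ is stable.

For finiteness, we use a block bound of the kind found in [4]. Let $B_j=S_{-jL,-(j-1)L}(y)$, truncated from below if necessary so that its mean is finite and negative. Let $\hat A_j$ be the sum of the $A_i$ over the same block. A path that ends at stage $0$ and whose first arc lies in block $j$ has weight at most $\hat A_j+B_1+\cdots+B_{j-1}$. For $0<\epsilon<-E[B_1]$, it follows that

$$\bar W_0(y)\le\sum_{j\ge1}\big(\hat A_j-\epsilon(j-1)\big)^++\sup_{j\ge0}\sum_{l=1}^j(B_l+\epsilon).$$

The first term has finite mean because $E[\hat A_1^2]<\infty$. The second has finite mean by the random walk criterion recalled in Section II.A.

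For (b), Assumption 3 (i) and $E[A_0^2]<\infty$ are clear. A path through nonzero nodes changes node at most $N-1$ times. The strong law of large numbers therefore gives $\chi(\theta)=\max_k\theta_kE[Z_{0,k}]-E[\nu_0]$, and so $\ell$ is stable. If $\chi(\theta)\ge0$, consider the paths that stay at a maximizing station. Their weights form a non-degenerate random walk with non-negative mean, so $w(\theta)=\infty$ by (11). Now apply (a). ∎

PROOF of Proposition 1. Proposition 3 (b) with $N=1$ gives Assumption 3, for a small enough interval $O$. Apply Theorem 1 (a) and (b). ∎

PROOF of Proposition 2. We use two results from [11, Theorems III.3.1 and I.5.2], valid for $p\ge1$. First, suppose that the increments of a random walk have negative mean and that their positive part has a finite $p$-th moment. Then the first positive time at which the walk is non-positive has a finite $p$-th moment. Second, a sum of i.i.d. terms up to a stopping time has a finite $p$-th moment if both the terms and the stopping time do.

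For (a), put $p=1/\beta$. Let $V_j$ be i.i.d., with negative mean and $E|V_1|^p<\infty$. Then

$$\max_{0\le a\le b\le n}\ \sum_{a<j\le b}V_j=o(n^\beta)\quad\text{almost surely.}\tag{23}$$

Indeed, the left side is the maximum up to time $n$ of the Lindley process with increments $V_j$. It is at most the largest sum of the $V_j^+$ over one of the first $n$ cycles of that process. These sums are i.i.d. with finite $p$-th moment, so (23) follows from the Borel–Cantelli lemma.

We claim that for each $F\in\mathcal F$ and $\epsilon>0$, almost surely,

$$\max_{0\le a\le b\le n}\Big\{\Big|\sum_{a<i\le b}(F_i-E[F_0])\Big|-\epsilon(b-a)\Big\}=o(n^\beta).\tag{24}$$

The sequence $(A_i-K)^+$ is i.i.d., and $\bar W_i^L(y)$ splits into $L$ i.i.d. subsequences. Their $p$-th moments are finite, so (23) gives (24) for them.

The two other sequences are regenerative, and they occur in $\mathcal F$ only for stable $y$. For $\bar W_i(y)$, the cycles are the busy cycles at parameter $y$. For $I(R_i(y)>K)$, they are the cycles of

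$$R_i(y)=(R_{i-1}(y)+yZ_i-\nu_i+c(y))^+.$$

In both cases, the cycle length $\tau$ has a finite moment of order $2p$. The sum $H$ of $F$ over a cycle is at most $y\tau\sum_{j\le\tau}Z_j$ in the first case, and at most $\tau$ in the second. By the Cauchy–Schwarz inequality, $E[H^p]<\infty$. The renewal-reward theorem gives $E[H]=E[\tau]E[F_0]$.

To bound the contribution of the complete cycles in $(a,b]$, apply (23) to $V_j=\pm(H_j-\tau_jE[F_0])-\epsilon\tau_j$. The incomplete cycles, of which there are at most two, contribute at most $2\max_{j\le n}(H_j+\tau_jE[F_0])$. This maximum includes the finite initial cycle and is $o(n^\beta)$. So (24) holds.

Since $g_i$ is of exact order $i^{-\beta}$, Proposition 6 (b) and (24) give

$$\Big|\sum_{a<i\le b}g_i(F_i-E[F_0])\Big|\le\epsilon z(a,b)+o(1)\quad\text{as }a\to\infty,$$

uniformly for $a<b\le2a$. For larger $b$, cut $(a,b]$ at $2a,4a,\dots$. Because $\beta\le1$, the quantity $z(j,2j)$ is bounded away from zero. The number of pieces is therefore $O(1+z(a,b))$. This proves (21), and Proposition 8 gives (a).

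For (b), fix $\Lambda>0$. By the Borel–Cantelli lemma, almost surely $Z_i>\Lambda i^{\beta/2}$ for infinitely many $i$. Put $h_i=\lfloor\ell\Lambda i^{\beta/2}/(2E[\nu_1])\rfloor$. By Markov's inequality, the event

$$\nu_{i+1}+\cdots+\nu_{i+h_i}\le\ell\Lambda i^{\beta/2}$$

has probability at least $1/2$. Condition on $\{Z_j\}$, and select infinitely many of the above indices $i$ so that the intervals $(i,i+h_i]$ are disjoint. The corresponding events are independent, so infinitely many of them occur.

For such an $i$, we have $W_i\ge\ell Z_i$, so all the customers in $(i,i+h_i]$ wait. Each of them has $D_j\ge Z_i$. This interval contains at least $h_i/t-2$ consecutive complete iterations. For large $i$, each of these has $\gamma_n\ge\gamma_0(2i)^{-\beta}$ and $Y_n\ge\Lambda i^{\beta/2}-M>0$. Unless the parameter reaches $\ell$ during these iterations, it decreases by at least

$$(h_i/t-2)\,\gamma_0(2i)^{-\beta}(\Lambda i^{\beta/2}-M)\ \longrightarrow\ \frac{\gamma_0\ell\Lambda^2}{2^{1+\beta}\,t\,E[\nu_1]}.$$

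Choose $\Lambda$ so that this limit exceeds $u-\ell$. Then the parameter reaches $\ell$ infinitely often. ∎

PROOF of Proposition 4. Take $\Theta=[1/2,2]$, $O=(1/4,3)$, $C(\theta)=-\theta$, and $W_0=0$. Customers come in i.i.d. blocks, and a block has type $m\ge0$ with probability $p_m$. Put $b_m=1+2^{-m}$, $k_0=0$, and $k_m=\lceil p_m^{-2/3}\rceil$ for $m\ge1$.

A block of type $m$ has one leader, with $Z=k_m$, and $k_m$ followers, with $Z=0$. The followers all arrive $b_mk_m$ time units after the leader. The next block begins $4k_m+1$ time units after the leader, so every leader finds the queue empty. We will have $p_m\le64^{-m}$ for $m\ge1$. The mean block size $\mu=1+\sum p_mk_m$ is then less than $2$.

The input is the stationary version of this sequence, which is ergodic. Every $\theta\in O$ is stable, and

$$w(\theta)=\frac1\mu\sum_{m\ge1}p_m\big[\theta k_m+k_m^2(\theta-b_m)^+\big].$$

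Thus $\alpha(\theta)=-\theta/\mu$ for $\theta\le1$, and $\alpha(\theta)=\infty$ for $\theta>1$. Hence $\Theta^*=\{1\}$. From now on, we condition on the event that customer $1$ is a leader, which has probability $1/\mu$.

We choose $p_1,p_2,\dots$ in turn, and give the remaining mass to $p_0$. Consider the auxiliary system in which the blocks of type at least $m$ are replaced by blocks of type $0$. Its law depends only on $p_1,\dots,p_{m-1}$. It satisfies Assumption 3, and its minimizers are at least $b_{m-1}>b_m$. By Theorem 1 (b), there is an $n_m$ such that, with probability at least $1-2^{-m}$, its iterates exceed $b_m$ for all $n\ge n_m$. Choose

$$0<p_m\le\min(64^{-m},\ 2^{-m}/n_m),$$

and require also that $p_m\le2^{-m}p_{m-1}$ when $m\ge2$.

In the original system, let $i_m$ be the leader of the first block of type at least $m$. We have $\sum_{j\ge m}p_j\le2p_m$, and Wald's identity gives $E[i_m]\le2/p_m$. So each of the following events has probability at most $2^{1-m}$:

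- this block has type greater than $m$;
- $i_m<n_m$;
- $i_m>p_m^{-7/6}$.

The original and auxiliary iterates agree up to and including $\theta_{i_m}$. By the Borel–Cantelli lemma, almost surely for all large $m$, the block has type $m$, $\theta_{i_m}>b_m$, and $i_m\le p_m^{-7/6}$.

All its followers then wait. Each of them has $Y_n=k_m-1$ and $\gamma_n\ge p_m^{7/6}/2$. Since $k_m(k_m-1)p_m^{7/6}\to\infty$, they drive the parameter to $\ell$ for all large $m$. ∎
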